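# Jointly Private Adversarial MDPs Against Adaptive Adversaries: Minimax Regret up to Logarithms for Large $K\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study episodic adversarial Markov decision processes (MDPs) under pure $\varepsilon$-joint differential privacy (JDP), $\varepsilon\le1$, when the losses may react to the states and actions of earlier users. Consider $X$ states, $A$ actions, horizon $H$, $K$ episodes and unknown transitions. Suppose that $H\ge3$, $X\ge3H$, $A\ge2$, and that $K\varepsilon$ exceeds a fixed, large polynomial in $XA$. We show that the minimax expected regret is, up to logarithms,
$$H\sqrt{XAK}+H\min\left\{\frac{(HX^3A^3K)^{1/4}}{\varepsilon},\ \sqrt{\frac{XAK}{\varepsilon}}\right\}$$
under both full-information and bandit feedback. Under the same conditions we also determine the minimax regret when the learner must publish its policies: the factor $H$ under the fourth root becomes $X$.

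## 1 INTRODUCTION

Reinforcement learning systems that serve people learn from sensitive data, and their users' preferences need not be stationary. Bai et al. [2024] combined these concerns in the model of private adversarial MDPs. For an MDP of fixed size, they report that JDP costs $\widetilde O(1/\varepsilon)$ with full information and $\widetilde O(\sqrt K/\varepsilon)$ with bandit feedback. They leave open whether the second cost is inherent.

Their model treats its two opponents differently. The privacy attacker sees the actions recommended to all other users, while the adversary who chooses the losses sees nothing. Yet users react to what a system recommends, and non-private algorithms can tolerate this [Lee et al., 2020]. For a private learner the difference matters. Noise that hides one user stays in the policy for many episodes, so an adversary who watches the actions can learn the noise and bet against it.

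We determine how much this costs. Let $\kappa$ be the number of actions that an episode exposes: $\kappa=H$ if the adversary sees trajectories, and $\kappa=X$ if policies are published. Put
$$\Gamma_\kappa=H\min\left\{\frac{(\kappa X^3A^3K)^{1/4}}{\varepsilon},\ \sqrt{\frac{XAK}{\varepsilon}}\right\}.$$
Our contributions, all for pure privacy with $\varepsilon\le1$, are the following.

1. For $H,A\ge2$ and $K\ge2^{18}XA$, an adaptive adversary forces regret $\Omega(\min\{HK,\Gamma_\kappa\})$ on every private learner, even with full information and known transitions.

2. With bandit feedback and unknown transitions, our private algorithm has regret $\widetilde O(H\sqrt{XAK}+\Gamma_\kappa+(XA)^{30}/\varepsilon)$ against every adaptive adversary. It deliberately overreacts to recent losses at every time scale, which makes betting against its noise expensive.

3. For $H\ge3$, $X\ge3H$, $A\ge2$ and $K\varepsilon\ge(XA)^{120}$, this is minimax optimal up to logarithms in all five parameters. The two feedback settings then have the same price of privacy. We have not optimized the exponents 30 and 120.

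| Result | Adversary | Feedback | Regret under $\varepsilon$-JDP |
|---|---|---|---|
| Bai et al. [2024] | oblivious | full | $\widetilde O(HC_M\sqrt K+X^2AH^2/\varepsilon)$ |
| Bai et al. [2024] | oblivious | bandit | $\widetilde O(HC_M\sqrt K+AH\sqrt{X^3K}/\varepsilon)$ |
| Theorem 5.2 | adaptive | either | $\widetilde O(H\sqrt{XAK}+\Gamma_H+(XA)^{30}/\varepsilon)$ |
| Corollary 5.3 | adaptive | either | $\widetilde\Theta(H\sqrt{XAK}+\Gamma_H)$ |

Table 1: Regret with unknown transitions. Here $C_M\le X\sqrt A$ is the cumulative effective support. The last row needs the conditions of item 3.

### 1.1 RELATED WORK

In private online learning with full information, Agarwal and Singh [2017] obtain an additive privacy cost by an argument that needs oblivious losses. Kairouz et al. [2021] obtain regret of order $\sqrt{K/\varepsilon}$ against adaptive losses, under approximate privacy. Asi et al. [2023] separate adaptive from oblivious adversaries using a number of experts that grows with $K$, and Li and Ye [2026] extend their bound. For oblivious bandits, Asi et al. [2025] prove $O(\sqrt{AK/\varepsilon})$ and leave the adaptive case open. The idea that a trader can profit from privacy noise appears in Cummings et al. [2016].

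JDP for episodic MDPs is due to Vietri et al. [2020], and He [2026] studies private linear MDPs with adversarial rewards. Luu [2026] shows that JDP is strictly weaker than privacy of all actions, and proves lower bounds by omitting the actions of the changed users. Our adversary takes the same precaution.

Without privacy, Rosenberg and Mansour [2019] and Jin et al. [2020] obtain $\widetilde O(HX\sqrt{AK})$. Kulkarni et al. [2026] remove a factor $\sqrt X$ by delaying feedback, and Zhang [2026] and Li and Tsuchiya [2026] reach the minimax rate. Our correction (4.6) adapts the bias injection that Zhang designed for oblivious losses. We also use the upper occupancy bounds of Jin et al. [2020], and a bonus that plays the role of the increasing learning rates of Lee et al. [2020].

## 2 PRELIMINARY

### 2.1 ADVERSARIAL MDPS

The $X$ states form known layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_H=\{x_H\}$. A *pair* is $i=(x,a)$ with $x\ne x_H$. A *triple* is $(i,y)$ with $y$ in the next layer, and $P(y|i)$ is its transition probability. Put $d=XA$, so $H<X\le d$.

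In episode $k$, the learner chooses a policy $\pi_k$ while the adversary chooses losses $\ell_k(i)\in[0,1]$. The adversary is *adaptive*: it knows $P$ and the algorithm, and sees all earlier trajectories, but not the learner's internal state. After the episode the learner receives the trajectory, with all of $\ell_k$ (full information) or its values on the visited pairs (bandit feedback).

Let $V^{P,\pi}(\cdot;\ell)$ be the value function and $V(\pi,\ell)=V^{P,\pi}(x_0;\ell)$. We study $\mathbb E[\mathcal R_K]$, where
$$\mathcal R_K=\sum_{k=1}^KV(\pi_k,\ell_k)-\min_\pi\sum_{k=1}^KV(\pi,\ell_k).$$
The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides powers of $\log(dK)$.

#### 2.1.1 Occupancy Measures

An occupancy measure is a nonnegative unit flow $q(i,y)$ from $x_0$ to $x_H$, with marginals $q(i)$ and $q(x)$. A positive $q$ induces $\pi^q(a|x)=q(x,a)/q(x)$ and $P^q(y|i)=q(i,y)/q(i)$. We write $q^{P,\pi}$ for the flow generated by $P$ and $\pi$.

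Functions of pairs are also viewed as functions of triples, and $Pf(i)=\sum_yP(y|i)f(i,y)$. Let $U=V^{P,\pi^q}(\cdot;\ell)$. Summing the Bellman equation against $q$ gives
$$V(\pi^q,\ell)-\langle q,\ell\rangle=\sum_{i,y}a_{iy}(q)U(y),\qquad a_{iy}(q):=q(i)P(y|i)-q(i,y).\tag{2.1}$$

### 2.2 DIFFERENTIAL PRIVACY IN ADVERSARIAL MDPS

A user consists of a loss table and a table giving a next state for each pair. For regret, the next states are drawn independently from $P$ after the losses are chosen. For privacy, both tables are arbitrary.

**Definition 2.1 (JDP)** *A learner is $\varepsilon$-JDP if, for any two fixed user sequences differing only in user $k$, the probabilities of any event about the other users' actions differ by a factor of at most $e^\varepsilon$.*

We treat two models together, always with $0<\varepsilon\le1$.

- In the **JDP model** ($\kappa=H$), the learner is $\varepsilon$-JDP.
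- In the **public-policy model** ($\kappa=X$), the same inequality must hold for events about $(\pi_1,\dots,\pi_K)$, and the adversary also sees all earlier policies.

Both our lower and upper bounds use the following standard fact [cf. Russo and Zou, 2016].

**Lemma 2.2** *Let $Z$ have independent symmetric coordinates bounded by $\zeta$. For any random variable $Y$ and any fixed law $\mathbb Q$,*
$$\mathbb E\|\mathbb E[Z|Y]\|_2^2\le2\zeta^2\,\mathbb E\,\mathrm{KL}(\mathbb P_{Y|Z}\|\mathbb Q).$$

**Proof** Let $\bar Z=\mathbb E[Z|Y]$. The Donsker–Varadhan inequality for the function $\langle\bar Z,\cdot\rangle/\zeta^2$ and Hoeffding's lemma give $\mathrm{KL}(\mathbb P_{Z|Y}\|\mathbb P_Z)\ge\|\bar Z\|_2^2/(2\zeta^2)$. The left side averages to the mutual information, which is at most $\mathbb E\,\mathrm{KL}(\mathbb P_{Y|Z}\|\mathbb Q)$. ■

## 3 FULL-INFORMATION SETTING

**Theorem 3.1** *Let $H,A\ge2$ and $K\ge2^{18}XA$. In either model, there is a known transition function such that every private full-information learner has $\mathbb E[\mathcal R_K]\gtrsim\min\{HK,\Gamma_\kappa\}$ against some adaptive adversary.*

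The adversary bets against any predictable bias in the learner's actions. Otherwise it moves the cumulative losses in a random direction, through so few users that a private learner cannot follow.

**Proof** Symbols introduced in this proof are local to it.

*The instance.* Layers $1,\dots,H-1$ each have $X_1=\lfloor(X-2)/(H-1)\rfloor$ reachable states. Every action leads to a uniform reachable state of the next layer. Group the actions into $A_1=\lfloor A/2\rfloor$ couples, with signs $\pm$ in each couple. A *cell* is one of these states together with a couple. There are $D_0=X_1A_1$ cells per layer and $D=(H-1)D_0=\Theta(d)$ in total.

A signal $\xi_k\in[-1,1]^D$ gives loss $(1\mp\xi_k(c))/2$ to the action of sign $\pm$ in cell $c$. All other losses are $1/2$. Each episode yields an *observation* and a vector $Y_k\in\mathbb R^D$.

- In the JDP model the observation is the trajectory, and we put $D_1=D_0$.
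- In the public-policy model it is a deterministic policy that the adversary samples from $\pi_k$, and we put $D_1=A_1$.

Set $Y_k(c)=\pm D_1$ if the observation uses the action of sign $\pm$ in cell $c$, and $Y_k(c)=0$ otherwise. In both models $D_1=\Theta(d/\kappa)$, $\|Y_k\|_2^2\le DD_1$, and
$$V(\pi_k,\ell_k)=H/2-\langle\mathbb E[Y_k|\pi_k],\xi_k\rangle/(2D_0).$$
Compare with the policy that picks a uniform couple and then its better sign in hindsight. This gives
$$2D_0\,\mathbb E[\mathcal R_K]\ge\mathbb E\Big[\big\|\textstyle\sum_k\xi_k\big\|_1-\sum_k\langle Y_k,\xi_k\rangle\Big].\tag{3.1}$$

Let $\beta=\min\{2^{-13}D/\varepsilon,K/16\}$. If $\beta<2^{14}$, then $d$ and $1/\varepsilon$ are bounded by absolute constants, so $\Gamma_\kappa\lesssim\sqrt K$. Independent uniform signs in (3.1) then prove the claim. Assume now that $\beta\ge2^{14}$, and set
$$N=\Big\lfloor\min\Big\{\tfrac K{4\beta},\sqrt{\tfrac{K}{2^{14}D_1}}\Big\}\Big\rfloor,\qquad n=\lfloor K/N\rfloor,\qquad L=\sqrt N.$$
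Then $L\ge2$, $\beta/n\le1/2$ and $ND_1/n\le2^{-13}$.

*The adversary.* It uses $N$ windows of $n$ episodes, and zero signals afterwards. Each user is independently *active* with probability $\beta/n$, and *passive* otherwise. An active user has $\xi_k=w_k$, defined below, and a passive user has $\xi_k=0$.

At the start of a window, draw a uniform $\sigma\in\{\pm1\}^D$ and let $s=\frac1n\sum w_k$, summed over earlier windows. Call a cell *open* if $|s(c)|\le L-1$. Let $\mathcal F_k$ be generated by the signs drawn so far, the statuses of earlier users, and the observations of earlier passive users. Put $m_k=\mathbb E[Y_k|\mathcal F_k]-s/L$ and
$$w_k(c)=\begin{cases}0&\text{if $c$ is not open},\\ \sigma(c)/2&\text{if $c$ is open and }|m_k(c)|\le1/L,\\-\operatorname{sign}m_k(c)&\text{otherwise.}\end{cases}$$
Thus $|s(c)|\le L$ always, and a cell never reopens.

*The gain in one window.* All sums in this step run over the window. Define
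$$\hat m=\frac1{n-\beta}\sum_{k\text{ passive}}Y_k-\frac sL,\qquad e=\hat m-\frac1n\sum_km_k.$$
The status of user $k$ is independent of $(\mathcal F_k,Y_k)$. So $e$ is a sum of martingale differences, with $\mathbb E\|e\|_2^2\le2DD_1/n$. Hence
$$\mathbb E\|e\|_1\le D/(64L).\tag{3.2}$$

Fix an open cell and drop it from the notation. Let
$$\Delta=\frac1n\sum_kw_k,\qquad G=\frac{\Delta^2}{2L}-\frac1n\sum_kw_km_k.$$
Let $\varphi$ be the fraction of episodes with $|m_k|>1/L$, and let $M=\frac1n\sum|m_k|$ over those episodes. Let $\bar m=\frac1n\sum m_k$ over the others. Then $G=\Delta^2/(2L)+M-\sigma\bar m/2$.

Let $[\hat m]$ be $\hat m$ clipped to $[-1/L,1/L]$. Since $|\bar m|\le1/L$, we have $|[\hat m]-\bar m|\le M+|e|$. If $\varphi\le1/6$, then $|\Delta|\ge(1-3\varphi)/2\ge1/4$. Otherwise $M\ge1/(6L)$. In both cases,
$$G\ge\frac1{32L}-\frac{\sigma[\hat m]+|e|}2.\tag{3.3}$$

*Privacy hides $\sigma$.* Condition on all next-state tables, all statuses, and the signs of earlier windows. Let $o^-$ and $o$ be the passive observations before and during the window, and let $t$ users in the window be active.

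The values $(\sigma,o^-,o)$ determine all losses up to the end of the window. Complete them with zero signals to a fixed user sequence. For each value of the remaining randomness, the interaction produces $(o^-,o)$ exactly when the run on this fixed sequence does, by induction on the episode.

Now replace the signals of the $t$ active users by zero, one at a time. The observations concern only other users, so privacy applies at each step, and the probability changes by a factor of at most $e^{\varepsilon t}$. The resulting sequence depends only on $o^-$, and the probability of $o^-$ is unchanged.

Given $o^-$, therefore, $\sigma$ is uniform, and the law of $o$ given $\sigma$ has density at most $e^{\varepsilon t}$ with respect to a law free of $\sigma$. The vector $\hat m$ is determined by $(o^-,o)$, and $\mathbb Et=\beta$. Lemma 2.2 and Cauchy–Schwarz give
$$\mathbb E\sum_{c\text{ open}}\sigma(c)[\hat m(c)]\le\frac{\sqrt{2D\varepsilon\beta}}L\le\frac D{64L}.\tag{3.4}$$

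*Summing over windows.* Let $s$ now denote its final value. The gains telescope:
$$\|s\|_1-\frac1n\sum_k\langle w_k,\mathbb E[Y_k|\mathcal F_k]\rangle=\sum_c\Big(|s(c)|-\frac{s(c)^2}{2L}\Big)+\sum_{\text{windows}}\ \sum_{c\text{ open}}G(c).$$
Each term of the first sum on the right is nonnegative, and is at least $L/4$ for a cell that closes. A cell that stays open collects $N/(32L)=L/32$ from the first term of (3.3). By (3.2) and (3.4), the display has expectation at least $DL/32-ND/(64L)=DL/64$.

Each coordinate of $\sum_k\xi_k-\beta s$ is a martingale sum with variance at most $\beta N$. So (3.1) gives
$$2D_0\,\mathbb E[\mathcal R_K]\ge DL(\beta/64-\sqrt\beta)\ge DL\beta/128.$$
Hence $\mathbb E[\mathcal R_K]\gtrsim H\min\{\sqrt{\beta K},\beta(K/D_1)^{1/4}\}$. Substituting either value of $\beta$ proves the theorem. ■

We also need the non-private lower bound of Jin et al. [2018] and Domingues et al. [2021]. Appendix C proves it for our range of sizes.

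**Proposition 3.2** *Let $H\ge3$, $X\ge3H$, $A\ge2$ and $K\ge XA$. With unknown transitions, every learner has $\mathbb E[\mathcal R_K]\gtrsim H\sqrt{XAK}$ on some MDP with a fixed, known loss.*

## 4 BANDIT SETTING

Our algorithm runs follow-the-regularized-leader (FTRL) in batches of adaptive length. In each episode a fair coin makes the user an *explorer* or a *follower*. Explorers play the base policy of the batch and supply all the data. Followers play a policy that overreacts to the losses seen so far in the batch.

An explorer's *record* consists of
$$v_k(i,y)=\mathbb I\{(i,y)\text{ is visited}\},\qquad r_k(i)=\ell_k(i)v_k(i),$$
where $v_k(i)=\sum_yv_k(i,y)$. A follower's record is zero.

Let $J=\lceil\log_2K\rceil$ and $\iota=\lceil20\log_2(dK)\rceil$. Number the episodes of a batch from $0$. A *node* $I$ of level $j\in\{0,\dots,J-1\}$ is the left half of a dyadic subinterval of $\{0,\dots,2^J-1\}$ of length $2^{j+1}$, and $I'$ is the right half. Let $S_I$ and $S_{I'}$ be the sums of $r_k$ over the episodes of the batch in these intervals. Let $S_b$ be the sum over all of batch $b$.

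**Assumption 4.1 (Private sums)** *The Privatizer adds noise drawn before the interaction. For some $1\le\zeta\le E$ with $E\ge\iota$:*

*(i) For every interval of past episodes, it returns the sums of $r_k(i)$, $v_k(i,y)$ and $v_k(i)$, each with error at most $E$.*

*(ii) For every completed node of the current batch, it returns $S_I+Z_I$. There is a separate family $(Z_I)$ for each possible first episode of a batch. All entries are independent, symmetric, bounded by $\zeta$, and independent of the noise in (i).*

**Parameters.** Let $\Lambda=C_0d\iota$ for a sufficiently large absolute constant $C_0$. The constants in $\lesssim$ do not depend on $C_0$. Set
$$\eta_0=\max\Big\{\sqrt{\tfrac d{\zeta HK}},\ \tfrac1\zeta\big(\tfrac d{\kappa K}\big)^{1/4}\Big\},\qquad\eta=\min\Big\{\tfrac1H\sqrt{\tfrac dK},\ \eta_0,\ \tfrac1{\Lambda^{21}E}\Big\},$$
$$\rho=(\eta X)^{-1/2},\quad\tau=\rho\Lambda^{-8},\quad\mu=\Lambda^{-6},\quad\lambda=48\eta\iota,\quad\bar T=\lceil K\Lambda^{-14}\rceil,\quad m=\lceil K\Lambda^{-25}\rceil.$$
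If $K<\Lambda^{25}E$, the learner plays a fixed policy. Otherwise
$$\eta\ge1/K,\qquad\eta^2H^2K\le d,\qquad\lambda\le\mu,\qquad\tau^2\ge\Lambda^{-17}/\eta\ge\Lambda^4E.\tag{4.1}$$

**Confidence sets.** Each pair starts with $n(i)=E$, and each triple with the interval $[0,2]$. When the noisy total count $\widetilde N(i)$ reaches $2n(i)$, the pair is *refreshed*. We set $n(i)=\widetilde N(i)$, let $\hat P$ be $\widetilde N(i,y)/n(i)$ clipped to $[0,1]$, and give each triple $(i,y)$ the additional interval
$$\hat P\pm\Big(4\sqrt{\hat P\iota/n(i)}+16E/n(i)\Big).$$
A pair is refreshed at most $J+1$ times.

An interval $[P^-,P^+]$ defines two linear *slacks* $s(q)$, namely $q(i,y)-P^-q(i)$ and $P^+q(i)-q(i,y)$. Both are at most $12$. At the start of batch $b$, let $\mathcal P_b$ be the set of transition functions lying in all intervals so far. Let $\Omega_b$ be the set of occupancy measures with all slacks positive. Intervals that would make this set empty are discarded.

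**Base policy.** With $g_b$ and $e_b$ defined below, let $q_b$ minimize over $\Omega_b$ the function
$$F_b(q)=\psi_b(q)+\sum_{b'<b}\langle q,g_{b'}-e_{b'}\rangle,\qquad\psi_b(q)=\frac1\eta\sum_i\ln\frac1{q(i)}+\rho^2\sum_s\ln\frac{12}{s(q)}.\tag{4.2}$$
Put $\pi_b=\pi^{q_b}$, $P_b=P^{q_b}$ and $u(i)=1/K+\max_{P'\in\mathcal P_b}q^{P',\pi_b}(i)$. We often omit the batch index.

Let $\mathcal T$ be the span of the differences of occupancy measures. On $\mathcal T$, let $\|\cdot\|$ be the norm given by $\nabla^2\psi_b(q_b)$. Write its dual seminorm as $\|g\|_*^2=\langle g,M_bg\rangle$, where $M_b$ is symmetric, $M_bg\in\mathcal T$ and $\|M_bg\|=\|g\|_*$. For $\Delta\in\mathcal T$ and any function $g$ of pairs, the form of the Hessian gives
$$\frac{|\Delta(i)|}{q_b(i)}\le\sqrt\eta\|\Delta\|\le\frac{\|\Delta\|}\rho,\qquad\frac{|s(\Delta)|}{s(q_b)}\le\frac{\|\Delta\|}\rho,\qquad\|g\|_*^2\le\eta\sum_iq_b(i)^2g(i)^2.\tag{4.3}$$
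For sums of records we use the seminorm $\|r\|_\Pi=\|2r/u\|_*\le2\sqrt\eta\|r\|_2$ and its inner product $\langle\cdot,\cdot\rangle_\Pi$.

**Follower policy.** A node of level $j$ has weight $\gamma_I=9+J-j$. In the episode $k$ numbered $t$ within its batch, let
$$\Delta_k=M_b\Big(\frac2u\sum_{I:\,t\in I'}\gamma_I(S_I+Z_I)\Big).\tag{4.4}$$
A follower plays the policy induced by $q_b-2\Delta_k$, or $\pi_b$ if this point is outside $\Omega_b$.

**Loss estimate.** Cut the batch into $t_b$ blocks of $m$ episodes, the last possibly shorter. In the first block let $\bar\ell_k=0$. In a later block, let $\bar\ell_k$ be $2(\widetilde S-E)/(mu)$ clipped to $[0,1]$, where $\widetilde S$ is the noisy sum of $r$ over the preceding block. Define
$$V_k=V^{P_b,\pi_b}(\cdot;\bar\ell_k),\qquad\underline V_k(i)=\min_{P'\in\mathcal P_b}P'V_k(i),\qquad f_k(i,y)=V_k(y)-\underline V_k(i)-\bar\ell_k(i).\tag{4.5}$$
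Note that $|f_k|\le H$. With $z_k(i)=\sum_yv_k(i,y)f_k(i,y)$, let
$$\hat\ell_k=\frac{2r_k}u,\qquad c_k=-f_k+\frac2u(z_k-\lambda z_k^2).\tag{4.6}$$
The correction $c_k$ uses fresh transitions to cancel the first-order model error of the preceding block.

The sum $g_b^0=\sum_{k\in b}(\hat\ell_k+c_k)$ is affine in the block sums of the records, since $z_k^2=\sum_yv_kf_k^2$. We obtain $g_b$ by using the noisy block sums instead and subtracting $6XHEt_b/u$. Then $g_b^0-g_b$ is a function of pairs, and
$$0\le g_b^0-g_b\le12XHEt_b/u.\tag{4.7}$$

Finally, let $\bar u(i)$ be the largest power of two not exceeding $u(i)$. It has at most $J+1$ possible values. The bonus $e_b(i)$ is $1/(8\eta\bar u(i))$ if this value is new for pair $i$, and zero otherwise.

**Algorithm 1.** For $b=1,2,\dots$:

1. Compute $q_b$ from (4.2).
2. In each episode, toss the coin and play the explorer or follower policy. In the public-policy model, sample one action per state from that policy, then publish and play the resulting deterministic policy.
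3. End the batch as soon as (a) its noisy sum satisfies $\|\widetilde S_b\|_\Pi\ge\tau$, (b) a pair is refreshed, (c) its length $T_b$ reaches $\bar T$, or (d) episode $K$ ends.
4. Compute $g_b$ and $e_b$.

**Theorem 4.2** *Under Assumption 4.1, in either model and against every adaptive adversary, Algorithm 1 satisfies*
$$\mathbb E[\mathcal R_K]\le\widetilde O\Big(H\sqrt{dK}+\min\big\{\zeta(\kappa d^3K)^{1/4},\sqrt{\zeta HdK}\big\}+d^{28}E\Big).$$

**Proof** We may assume $K\ge\Lambda^{25}E$, since the regret is at most $HK$. Let $B$ be the number of batches and $q^*$ the occupancy measure of the best policy in hindsight. Let $\mathbb E_k$ condition on all Privatizer noise, the adversary's randomness, and the episodes before $k$. Define
$$\Theta_k=V(\pi_k,\ell_k)+\langle\Delta_k,\hat\ell_k\rangle-\langle q_b,\hat\ell_k+c_k\rangle,\qquad\mathrm{BIAS}=\sum_k\mathbb E_k\Theta_k,$$
$$\mathrm{LAG}=5\sum_b\|S_b\|_\Pi^2-\sum_k\langle\Delta_k,\hat\ell_k\rangle,$$
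$$\mathrm{REG}=\sum_k\big(\langle q_b,\hat\ell_k+c_k\rangle-\langle q^*,\ell_k\rangle\big)-4\sum_b\|S_b\|_\Pi^2.$$
Then
$$\mathcal R_K=\sum_k(\Theta_k-\mathbb E_k\Theta_k)+\mathrm{LAG}+\mathrm{BIAS}+\mathrm{REG}-\sum_b\|S_b\|_\Pi^2.$$

Appendix A defines an event $\mathcal G$ that fails with probability $O((dK)^{-10})$. On $\mathcal G$, Lemmas B.2 and B.3 give, for an absolute constant $C$,
$$\mathrm{BIAS}+\mathrm{REG}\le C\big(d\iota^2/\eta+\eta\iota H^2K+\sqrt K+\Lambda^{28}E\big)+C\big(\Lambda^3EB+\Lambda^4\sqrt{mB}\big).$$
By (4.1) and the AM–GM inequality, the part involving $B$ is at most
$$\tau^2B/4+O(\Lambda^8m/\tau^2)\le\tau^2B/4+O(\eta K).$$

The negative term in the decomposition pays for this. At most $3\Lambda^{14}$ batches end by rules (b)–(d). Every other batch has $\|S_b\|_\Pi\ge\tau-2\sqrt{\eta d}E\ge\tau/2$. Hence $\sum_b\|S_b\|_\Pi^2\ge\tau^2B/4-1/\eta$.

The first sum in the decomposition has mean zero. By Lemma B.1, we always have $|\Theta_k|\lesssim H^2$ and $\mathrm{LAG}\ge-2HK$, so the complement of $\mathcal G$ contributes $O(1)$. The same lemma bounds $\mathbb E[\mathrm{LAG}]$, and we obtain
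$$\mathbb E[\mathcal R_K]\le\widetilde O\Big(\frac d\eta+\eta H^2K+\sqrt K+\min\{\eta\zeta HK,\eta^3\zeta^4\kappa K\}+d^{28}E\Big).$$
The minimum is at most $d/\eta_0$, because $\eta\le\eta_0$. Substituting $\eta$ finishes the proof. ■

## 5 PRIVACY AND REGRET GUARANTEES

### 5.1 ACHIEVING JDP USING A CENTRAL PRIVATIZER

All noise entries are independent Laplace variables of scale $10HJ/\varepsilon$.

(1) The Privatizer runs the Binary Mechanism [Dwork et al., 2010, Chan et al., 2011] on the records. It releases a noisy sum for each completed dyadic interval of episodes, and computes any interval sum as a difference of two prefix sums.

(2) It releases $S_I+Z_I$ for each completed node of the current batch.

**Lemma 5.1** *With this Privatizer, Algorithm 1 meets the privacy requirement of its model. Conditionally on an event of probability $1-O((dK)^{-10})$, Assumption 4.1 holds with $\zeta=10HJ\iota/\varepsilon$ and $E=4XJ\zeta$.*

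**Proof** Fix the coins and the randomness used to sample actions. The batch boundaries and the policy of each episode are functions of earlier released values. Given the whole transcript of released values, changing user $k$ therefore changes only her own record.

She belongs to at most $J+1$ intervals in (1) and $J$ nodes in (2). The true sums thus move by at most $4H(J+1)+2HJ\le10HJ$ in $\ell_1$ norm. The density of the transcript is a product of Laplace densities, so it changes by a factor of at most $e^\varepsilon$. The policies and the other users' actions are functions of the transcript, the fixed randomness and the other users' data. This proves privacy, as in the billboard argument of Hsu et al. [2014].

There are $O(dXK^2)$ noise entries, and each exceeds $\zeta$ in absolute value with probability $e^{-\iota}$. Conditioning on none doing so preserves independence and symmetry. An interval sum involves at most $4J$ entries per coordinate, and a pair count adds at most $X$ coordinates. ■

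Since $|\mathcal R_K|\le HK$, Lemma 5.1 and Theorem 4.2 give the following.

**Theorem 5.2 (Regret under privacy)** *Let $K\ge2$ and $0<\varepsilon\le1$. In either model, with bandit feedback and unknown transitions, Algorithm 1 is private and has, against every adaptive adversary,*
$$\mathbb E[\mathcal R_K]\le\widetilde O\big(H\sqrt{XAK}+\Gamma_\kappa+(XA)^{30}/\varepsilon\big).$$

**Corollary 5.3 (Minimax regret)** *Let $H\ge3$, $X\ge3H$, $A\ge2$, $0<\varepsilon\le1$ and $K\varepsilon\ge(XA)^{120}$. In either model, with unknown transitions and either type of feedback, the minimax expected regret against adaptive adversaries is $\widetilde\Theta(H\sqrt{XAK}+\Gamma_\kappa)$.*

**Proof** The condition on $K\varepsilon$ gives $d^{30}/\varepsilon\le\Gamma_\kappa\le HK$. Combine Theorem 3.1, Proposition 3.2 and Theorem 5.2. ■

### 5.2 FURTHER DISCUSSIONS

**Remark 5.4** *Let $\varepsilon_0=(\kappa XA/K)^{1/4}$. Under the conditions of Corollary 5.3, and up to logarithms, privacy multiplies the regret $H\sqrt{XAK}$ by*
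$$1\ \text{ if }\varepsilon\ge\varepsilon_0,\qquad\varepsilon_0/\varepsilon\ \text{ if }\varepsilon_0^2\le\varepsilon\le\varepsilon_0,\qquad1/\sqrt\varepsilon\ \text{ if }\varepsilon\le\varepsilon_0^2.$$
*Publishing policies thus costs an extra factor of up to $(X/H)^{1/4}$. The cause is that a policy exposes the noise at states that the user never visits.*

**Remark 5.5** *For fixed $X,A,H$, Theorem 5.2 reduces the bandit privacy cost of Bai et al. [2024] from $\widetilde O(\sqrt K/\varepsilon)$ to $\widetilde O(K^{1/4}/\varepsilon)$, against a stronger adversary. Theorem 3.1 shows that their full-information bound cannot extend to this adversary. At $\varepsilon=K^{-1/2}$ the regret is $\Omega(K^{3/4})$, whereas that bound is $\widetilde O(\sqrt K)$.*

## 6 CONCLUSION AND FUTURE WORK

Under the conditions of Corollary 5.3, we determined the price of pure privacy in tabular MDPs with adaptive losses, up to logarithms. It depends on how many actions the adversary sees and is the same for both types of feedback.

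The main limitation is the large additive term in Theorem 5.2, which makes the matching result asymptotic in nature. Our upper bound also does not adapt to the effective support of $P$. We leave these points, approximate privacy and high-probability bounds to future work.

# Supplementary Material

Appendices A and B use Assumption 4.1 and $K\ge\Lambda^{25}E$. Within batch $b$, write $p=q^{P,\pi_b}$ and $\alpha(i)=\min\{1,p(i)/u(i)\}$. Note that $E\le n(i)\le2K$.

## A SUPPLEMENTARY LEMMAS

### A.1 THE GOOD EVENT

Let $\mathcal G$ be the event that (G1)–(G3) hold.

**(G1)** For every triple and every $N\le K$, the frequency of $y$ among the first $N$ explorer transitions from $i$ is within $\sqrt{2P(y|i)\iota/N}+\iota/N$ of $P(y|i)$.

**(G2)** For every pair $i$, let $\xi_k$ be any of $r_k(i)$, $v_k(i)/n(i)$, $z_k(i)$, $z_k(i)^2$, with respective bounds $R=1,1,H,H^2$. On every interval of episodes,
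$$\Big|\sum(\xi_k-\mathbb E_k\xi_k)\Big|\lesssim\sqrt{\iota\sum\mathbb E_k\xi_k^2}+R\iota.$$

**(G3)** For every pair $i$ and every value $\bar u$, summing over the episodes in which $\bar u(i)=\bar u$,
$$\sum\frac2u(z_k-\lambda z_k^2-\mathbb E_kz_k)\le\frac{2\iota}{\lambda\bar u},\qquad\sum(2-\alpha)\big(\hat\ell_k-(1+\lambda)\mathbb E_k\hat\ell_k\big)\le\frac{4\iota}{\lambda\bar u}.$$

Statement (G1) is Bernstein's inequality. Statement (G2) is Freedman's inequality, with a union bound over intervals and the variance levels $R^2,2R^2,\dots,KR^2$.

Both parts of (G3) follow from Markov's inequality for an exponential supermartingale. Put $a=\bar u/u\le1$. For the first, use $e^{x-x^2}\le1+x$ at $x=\lambda az_k\ge-1/2$, and $a^2\le a$. For the second, use $\mathbb E_ke^{\lambda\xi}\le e^{(\lambda+\lambda^2)\mathbb E_k\xi}$ at $\xi=a(1-\alpha/2)r_k\in[0,1]$.

Altogether $\mathbb P(\mathcal G^c)\lesssim dXK^3e^{-\iota}\le(dK)^{-10}$.

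### A.2 CONFIDENCE BOUNDS AND ESTIMATION ERROR

Work on $\mathcal G$. At a refresh, the true count is at least $n/2$, and $\hat P$ is within $2E/n$ of the empirical frequency. So $|\hat P-P|\le2\sqrt{P\iota/n}+4E/n$. Using $\sqrt P\le\sqrt{\hat P}+\sqrt{|\hat P-P|}$ gives
$$|\hat P-P|\le4\sqrt{\hat P\iota/n}+12E/n.$$
Thus $P$ lies in every added interval with margin at least $2/K$. No interval is discarded, $P\in\mathcal P_b$, and $\alpha=p/u$.

Let $w(i,y)$ be the length of the latest interval, and let $\bar w(i)=\min\{1,\sum_yw(i,y)\}$. Every $P''\in\mathcal P_b$ has $\hat P\le P''+w$, which implies
$$w(i,y)\lesssim\sqrt{P''(y|i)\iota/n(i)}+E/n(i).\tag{A.1}$$
This also holds for the initial interval. Define
$$\delta=u-\min\{p,q_b\},\qquad\chi_b=\sum_i\frac{u(i)}{n(i)},\qquad\phi_b=\sum_i\delta(i)+\sum_{i,y}q_b(i)w(i,y).$$

**Lemma A.1** *On $\mathcal G$ the following hold.*

*(a) $\sum_i\delta^2/u\lesssim\Lambda^3E\chi_b$ and $\sum_iu\bar w^2\lesssim\Lambda E\chi_b$.*

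*(b) $\phi_b\lesssim\Lambda^2\sqrt{\chi_b}+\Lambda^3E\chi_b$.*

*(c) $\sum_bT_b\chi_b\lesssim\Lambda^4$ and $\sum_bT_b\phi_b\lesssim\Lambda^4\sqrt K+\Lambda^7E\lesssim K$.*

*(d) $\langle p,Pf_k^2\rangle\lesssim H^2(1+\phi_b)$.*

*(e) $\sum_{i,y}|a_{iy}(q_b)|\le\phi_b$, and $\sum_{i,y}|a_{iy}(\Delta)|\le\phi_b\|\Delta\|/\rho$ for $\Delta\in\mathcal T$.*

**Proof** Let $P',P''\in\mathcal P_b$ have occupancy measures $q',q''$ under $\pi_b$, and let $\nu\in(0,1]$. By (A.1), $P'$ is a sum of two nonnegative parts. One is at most $(1+\nu/H)P''$, and the other has entries $O((H\iota/\nu+E)/n)$. Split the paths to $i$ according to their first use of the second part. This gives
$$q'(i)\le e^\nu q''(i)+O\big(X(H\iota/\nu+E)\big)\sum_j\frac{q''(j)}{n(j)}.\tag{A.2}$$
The last sum is at least $1/(2K)$, so the same bound holds for $u(i)$.

Take $P''\in\{P,P_b\}$ and optimize $\nu$ to get
$$\delta(i)\lesssim\sqrt{u(i)XH\iota\chi_b}+XHE\chi_b.$$
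Since $\delta\le u$, this also gives $\delta^2/u\lesssim XHE\chi_b$. By (A.1), $\sum_yw\lesssim\sqrt{X\iota/n}+XE/n$, and so $\bar w^2\lesssim XE/n$. Summing over $i$ proves (a) and, with Cauchy–Schwarz, (b).

For (c), take $P''=P$ and $\nu=1$ in (A.2). Since $n\ge E$, we get $\chi_b\lesssim dXH\sum_ip(i)/n(i)$. At the $N$-th explorer visit to $i$, the refresh rule ensures $N\le4n(i)$. Hence $\sum_kv_k(i)/n(i)\lesssim\iota$, and (G2) gives $\sum_kp(i)/n(i)\lesssim\iota$. This proves the first bound. The second follows from (b) and Cauchy–Schwarz.

For (d), we have $\langle p,Pf_k^2\rangle\le\langle q_b,P_bf_k^2\rangle+H^2\phi_b$. Since $0\le P_bV_k-\underline V_k\le H\bar w$,
$$P_bf_k^2\le\mathrm{Var}_{P_b}(V_k)+H^2\bar w+1.$$
The law of total variance gives $\langle q_b,\mathrm{Var}_{P_b}(V_k)\rangle\le H^2$.

For (e), let $s^+$ and $s^-$ be the upper and lower slacks of the latest interval. Since this interval contains $P(y|i)$, the function $a_{iy}$ is a convex combination of $s^+$ and $-s^-$. Now use $s^+(q_b)+s^-(q_b)=q_b(i)w(i,y)$ and (4.3). ■

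## B OMITTED DETAILS FOR THE ANALYSIS

### B.1 Bounding LAG

**Lemma B.1** *Always $\|2\Delta_k\|\le\mu\rho$, so that $q_b-2\Delta_k\in\Omega_b$ and $|\langle\Delta_k,\hat\ell_k\rangle|\le2H$. Moreover,*
$$\mathbb E[\mathrm{LAG}]\le\widetilde O\big(\eta HK+\min\{\eta\zeta HK,\eta^3\zeta^4\kappa K\}\big).$$

**Proof** *Size of the step.* A record, a counter error and a vector $Z_I$ each have $\Pi$-seminorm at most $2\sqrt{\eta d}E\le\tau/2$. By rule (a), every prefix sum of a batch, including $S_b$, has seminorm at most $2\tau$. So $\|S_I\|_\Pi\le4\tau$.

The sum (4.4) has at most $J$ terms, with weights at most $10J$. Hence $\|2\Delta_k\|\le100J^2\tau\le\mu\rho$, and (4.3) gives the two consequences. The same bound holds for the part $\Delta_k^Z$ of $\Delta_k$ that comes from the $Z_I$, and for the remainder $\Delta_k-\Delta_k^Z$.

*The gain from overreaction.* Pad the batch with zero records. Let $Q_j$ be the sum of the squared $\Pi$-seminorms of its dyadic sums of length $2^j$. Then $Q_J=\|S_b\|_\Pi^2$ and $Q_0\le4\eta HT_b$. Summation by parts gives
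$$\sum_I\gamma_I\langle S_{I'},S_I\rangle_\Pi=\sum_{j<J}\frac{9+J-j}2(Q_{j+1}-Q_j)=5Q_J+\frac12\sum_{j<J}Q_j-\frac{10+J}2Q_0.$$
Also $\sum_{k\in b}\langle\Delta_k,\hat\ell_k\rangle=\sum_I\gamma_I\langle S_{I'},S_I+Z_I\rangle_\Pi$. Therefore
$$\mathrm{LAG}\le24J\eta HK+\sum_b\Xi_b,\qquad\Xi_b=-\sum_I\Big(\gamma_I\langle S_{I'},Z_I\rangle_\Pi+\tfrac12\|S_{I'}\|_\Pi^2\Big).$$
We bound $\mathbb E\sum_b\Xi_b$ in two ways.

*First bound.* Let $\omega_k=\max_i|\Delta_k^Z(i)|/q_b(i)\le\mu$. By (4.3), $\Delta_k^Z(i)/q_b(i)=\sum_I\gamma_I\langle a,Z_I\rangle$, summed as in (4.4), for a vector $a$ with $\|a\|_2\le2\eta$. This vector is fixed at the start of the batch.

Apply Hoeffding's inequality, with a union bound over $i$ and the first episode of the batch. It gives $\mathbb P(\omega_k>30\iota^2\eta\zeta)\le2dKe^{-\iota}$. Since $\eta\ge1/K$,
$$\mathbb E\omega_k^2\lesssim\iota^4\eta^2\zeta^2.\tag{B.1}$$
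Now $\sum_b\Xi_b\le-\sum_k\langle\Delta_k^Z,\hat\ell_k\rangle\le2H\sum_k\omega_k$, whose expectation is $\widetilde O(\eta\zeta HK)$.

*Second bound.* Condition on the history before batch $b$, the noise in Assumption 4.1(i), and the adversary's randomness. The batch's family $Z=(Z_I)$ keeps its distribution. Let $Y$ list the coins, trajectories and any published policies of the batch. The losses, the records and the end of the batch are determined sequentially by $Y$. So $Z$ affects the law of $Y$ only through the followers' action probabilities.

Let $\mathbb Q$ be the law of $Y$ when $Z=0$. For a given past, the followers' occupancy measures with and without noise are both within a factor $1\pm\mu$ of $q_b$ on pairs. They differ by at most $2\omega_kq_b$. Their action probabilities thus have ratio $1+O(\omega_k)$, and each sampled action contributes $O(\omega_k^2)$ to the divergence. An episode samples at most $\kappa$ actions, so the chain rule gives
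$$\mathbb E\,\mathrm{KL}(\mathbb P_{Y|Z}\|\mathbb Q)\lesssim\kappa\,\mathbb E\sum_{k\in b}\omega_k^2.$$

Since $S_{I'}$ is a function of $Y$, we may replace $Z_I$ by $\mathbb E[Z_I|Y]$ in $\mathbb E\Xi_b$. Completing the square and applying Lemma 2.2,
$$\mathbb E\Xi_b\le\frac12\sum_I\gamma_I^2\,\mathbb E\|\mathbb E[Z_I|Y]\|_\Pi^2\lesssim J^2\eta\zeta^2\kappa\,\mathbb E\sum_{k\in b}\omega_k^2.$$
Summing over batches and using (B.1) gives $\widetilde O(\eta^3\zeta^4\kappa K)$. ■

### B.2 Bounding BIAS

On $\mathcal G$ we have $\mathbb E_k\hat\ell_k=\alpha\ell_k$ and $\mathbb E_kc_k=\alpha Pf_k-f_k-\lambda\alpha Pf_k^2$. By (4.5),
$$\alpha Pf_k-f_k=\big(PV_k(i)-V_k(y)\big)+(1-\alpha)\bar\ell_k-(1-\alpha)(PV_k-\underline V_k),\tag{B.2}$$
where $0\le PV_k-\underline V_k\le H\bar w$.

**Lemma B.2** *On $\mathcal G$,*
$$\mathrm{BIAS}\lesssim\eta\iota H^2K+\sqrt K+\Lambda^{28}E+\Lambda^3EB+\Lambda^4\sqrt{mB}.$$

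**Proof** *Followers.* The policy induced by $q_b-2\Delta_k$ is within $O(\mu)$ of $\pi_b$ in total variation at every state. The two value functions therefore differ by $O(\mu H^2)$. Subtract the two instances of (2.1) and apply Lemma A.1(e):
$$\mathbb E_kV(\pi_k,\ell_k)\le\langle p,\ell_k\rangle-\langle\Delta_k,\ell_k\rangle+O(\mu H^2\phi_b).$$
Also $|\langle\Delta_k,(1-\alpha)\ell_k\rangle|\le\mu\phi_b$. Let $\theta=p-\alpha q_b=\alpha(u-q_b)$ on pairs, so $0\le\theta\le\delta$. Then
$$\mathbb E_k\Theta_k\le\langle\theta,\ell_k\rangle-\langle q_b,\mathbb E_kc_k\rangle+O(\mu H^2\phi_b).$$

*The correction.* Let $U=V^{P,\pi_b}(\cdot;\bar\ell_k)$. By (2.1), $\langle q_b,(P-P_b)U\rangle=\langle p-q_b,\bar\ell_k\rangle$. Together with (B.2), this gives
$$\langle\theta,\bar\ell_k\rangle-\langle q_b,\mathbb E_kc_k\rangle=\langle q_b,(P-P_b)(U-V_k)\rangle+\langle q_b,(1-\alpha)(PV_k-\underline V_k)\rangle+\lambda\langle\alpha q_b,Pf_k^2\rangle.$$
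We bound the three terms using Lemma A.1.

- By (A.1) and AM–GM, the first is $\lesssim\sum_{i,y}q_b(i,y)(U-V_k)(y)^2+XHE\chi_b$. We have $U-V_k=V^{P_b,\pi_b}(\cdot;(P-P_b)U)$ and $|(P-P_b)U|\le H\bar w$. Cauchy–Schwarz in each layer bounds the sum by $H^4\sum_iq_b\bar w^2$. The first term is thus $O(\Lambda^5E\chi_b)$.
- The second is at most $H\sum_i\delta\bar w\le H\sum_i(\delta^2/u+u\bar w^2)\lesssim\Lambda^4E\chi_b$.
- The third is $O(\lambda H^2(1+\phi_b))$, since $\alpha q_b\le p$.

Summing over episodes, with $\lambda\le\mu$ and Lemma A.1(c),
$$\mathrm{BIAS}\le\sum_k\langle\theta,\ell_k-\bar\ell_k\rangle+O(\lambda H^2K+\sqrt K+\Lambda^9E).$$

*Matching consecutive blocks.* Take a block other than the last two of its batch. Let $G$ and $S$ be its sums of $\ell_k$ and $r_k$. Let $\bar\ell$ be the prediction used in the next block, which has $m$ episodes. Coordinatewise, $G\le m$ and $m\bar\ell\ge\min\{m,2(S-2E)/u\}$. By (G2), $S\ge pG/2-O(\sqrt{mp\iota}+\iota)$. Hence
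$$\theta(G-m\bar\ell)\lesssim\delta\Big(\frac{m\delta}u+\sqrt{\frac{m\iota}u}+\frac Eu\Big)\lesssim\frac{m\delta^2}u+E.$$
There are at most $B+\Lambda^{25}$ blocks in all. These terms therefore total $O(\Lambda^7E+dE(B+\Lambda^{25}))$.

Unmatched predictions enter with a negative sign and may be dropped. The losses in the last two blocks of each batch contribute at most
$$\sum_b\min\{2m,T_b\}\phi_b\lesssim\Lambda^2\sqrt m\sum_b\sqrt{T_b\chi_b}+\Lambda^7E\lesssim\Lambda^4\sqrt{mB}+\Lambda^7E.\qquad■$$

### B.3 Bounding REG

**Lemma B.3** *On $\mathcal G$,*
$$\mathrm{REG}\lesssim d\iota^2/\eta+\eta\iota H^2K+\Lambda^{28}E+\Lambda^3EB.$$

**Proof** *Size of the update.* Let $h_b=g_b-2S_b/u$. Then
$$h_b=\sum_{k\in b}(\alpha Pf_k-f_k)+\frac2u\sum_{k\in b}(z_k-\mathbb E_kz_k)-\frac{2\lambda}u\sum_{k\in b}z_k^2-(g_b^0-g_b).$$
Lemma A.1(e) gives $\|Pf_k-f_k\|_*\le H\phi_b/\rho$, and (4.3) gives the same bound for $(1-\alpha)Pf_k$. For the second and third terms, use (4.3) and (G2), together with $\lambda^2\sum_{k\in b}z_k(i)^2\le\lambda^2H^2\bar T\le1$. For the fourth, use (4.3) and (4.7). Since $\iota\le E$, we obtain
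$$\|h_b\|_*^2\lesssim\eta\Lambda^3T_b^2\phi_b^2+\eta\iota\sum_{k\in b}\langle p,Pf_k^2\rangle+\eta\Lambda^5E^2t_b^2.$$

Lemma A.1 gives $\sum_bT_b^2\phi_b^2\lesssim\Lambda^8\bar T+\Lambda^{14}E^2$. Also $t_b\lesssim\Lambda^{11}$ and $\langle p,Pf_k^2\rangle\le H^3$. Consequently
$$\|h_b\|_*^2/\rho^2\lesssim\eta^2X(\Lambda^{11}\bar T+\Lambda^{27}E^2)\lesssim1/\Lambda.$$
So $\|g_b\|_*\le2\tau+\|h_b\|_*\le\rho/8$. Summing over batches instead, with Lemma A.1(c),(d),
$$\sum_b\|h_b\|_*^2\lesssim\eta\iota H^2K+\Lambda^3E\sum_bt_b.\tag{B.3}$$

*The FTRL inequality.* Fix $q\in\Omega_b$. Let $\mathcal D=F_b(q)-F_b(q_b)$, which is the Bregman divergence of $\psi_b$, and let $t=\|q-q_b\|$. The inequality $x-\ln(1+x)\ge x^2/(2+2|x|)$ and (4.3) give $\mathcal D\ge t^2/(2+2t/\rho)$. Treating $t\le\rho$ and $t>\rho$ separately, and using $\|g_b\|_*\le\rho/8$,
$$\langle q_b-q,g_b\rangle\le\mathcal D/2+2\|g_b\|_*^2.$$

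Next, $q_b(i)e_b(i)\le1/(4\eta)$, and $(1+x)/4-(x-\ln(1+x))/2\le1$ for $x>-1$. Taking $x=q(i)/q_b(i)-1$ gives
$$\langle q,e_b\rangle\le\mathcal D/2+|\{i:e_b(i)\ne0\}|/\eta.$$

The domains shrink and all barrier terms are nonnegative. So $\min F_1\ge0$ and $F_{b+1}\ge F_b+\langle\cdot,g_b-e_b\rangle$. Telescoping the minima, every $q^\circ\in\Omega_{B+1}$ satisfies
$$\sum_b\langle q_b,g_b\rangle\le F_{B+1}(q^\circ)+4\sum_b\big(\|S_b\|_\Pi^2+\|h_b\|_*^2\big)+\frac{d(J+1)}\eta.\tag{B.4}$$

*The comparator.* The definition of $\bar\ell_k$ gives $\sum_{k\in b}\bar\ell_k\le\sum_{k\in b}\hat\ell_k$. By (4.7) and (B.2), on every triple,
$$g_b\le\sum_{k\in b}\Big[(2-\alpha)\hat\ell_k+\frac2u(z_k-\lambda z_k^2-\mathbb E_kz_k)+PV_k(i)-V_k(y)\Big].$$
Apply (G3) to each value $\bar u$ that occurs. Its total deviation is $6\iota/(\lambda\bar u)=1/(8\eta\bar u)$, which equals the bonus for that value. Since $\alpha(2-\alpha)\le1$,
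$$\sum_b(g_b-e_b)(i,y)\le(1+\lambda)\sum_k\ell_k(i)+\sum_k\big(PV_k(i)-V_k(y)\big).$$
The last sum is orthogonal to every occupancy measure of $P$, including $q^*$.

Let $P^\circ$ mix $P$ with the uniform transition function, giving weight $1/K$ to the latter. With $\pi^\circ$ the uniform policy, take
$$q^\circ=(1-1/K)q^*+q^{P^\circ,\pi^\circ}/K.$$
By the margin in Appendix A.2, all pair marginals and slacks of $q^\circ$ are at least $1/(K^3dX)$. There are $O(dXJ)$ slacks, so $\psi_{B+1}(q^\circ)\lesssim d\iota^2/\eta$. Hence
$$F_{B+1}(q^\circ)\le\sum_k\langle q^*,\ell_k\rangle+O(\lambda HK+H^2+d\iota^2/\eta).$$

Finally, (4.7) gives $\langle q_b,g_b^0-g_b\rangle\lesssim\Lambda^3Et_b$, and $\sum_bt_b\le B+\Lambda^{25}$. Combining these bounds with (B.3) and (B.4) proves the lemma. ■

## C PROOF OF PROPOSITION 3.2

Layers $1,\dots,H-1$ each contain a good state with loss $0$, a bad state with loss $1$, and $X_1=\lfloor(X-2)/(H-1)\rfloor-2=\Theta(X/H)$ waiting states with loss $1/2$. The initial state leads to a uniform waiting state. Good states lead to good states, and bad states to bad states.

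A waiting state $x$ in layer $h\le H-2$ leads to a uniform waiting state with probability $1-1/H$. Otherwise it leads to the good state with conditional probability $1/2+g\,\mathbb I\{a=a^*(x)\}$, and to the bad state with the remaining probability. Here the actions $a^*(x)$ are independent and uniform, and $g=c\sqrt{XA/K}$ for a small absolute constant $c$.

Under every policy, $x$ is visited with probability between $1/(eX_1)$ and $1/X_1$. An action other than $a^*(x)$ costs $g(H-1-h)/H$, which is at least $g/3$ when $h\le(H-1)/2$.

Compare with the instance in which $x$ has no preferred action. Each play of $(x,a^*(x))$ adds $O(g^2/H)$ to the KL divergence between the two laws of the history. Pinsker's inequality and averaging over $a^*(x)$ give
$$\mathbb E\,\pi_k(a^*(x)|x)\le\frac1A+O\Big(g\sqrt{\frac K{HX_1A}}\Big)\le\frac34.$$
Summing over episodes and these states gives average regret $\Omega(gHK)=\Omega(H\sqrt{XAK})$. ■
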